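# Gradient Noise Replaces Model Consensus in Nonconvex Decentralized Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Frank-Wolfe methods for nonconvex problems run two gossip protocols, one for gradients and one for models. Xian, Huang and Huang (2021) showed by a counterexample that the first cannot simply be dropped. We ask whether the second can, and find that the answer depends on the noise. With exact gradients, their DQSFW algorithm without model gossip fails on an open set of strongly convex problems, from every initial point. With nondegenerate gradient noise, the same algorithm succeeds on every compact convex set. Models that are never exchanged synchronize at the sharp rate $t^{-1/4}$, and every node reaches Frank-Wolfe gap $O(T^{-1/4})$. This is the rate of DQSFW, with half the messages per iteration. On polytopes we determine exactly which noise suffices: it must have positive variance along every edge. One private coin flip per iteration, at one node, can therefore replace model consensus.

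## Introduction

Consider $M$ nodes that communicate over a graph to solve

$$\min_{x\in\Omega} f(x)=\frac1M\sum_{i=1}^M f_i(x).\tag{1}$$

Here $\Omega\subset\mathbb R^d$ is compact and convex, and the smooth, possibly nonconvex loss $f_i$ is known only to node $i$. Frank-Wolfe methods access $\Omega$ through a linear minimization oracle, which is often much cheaper than projection.

This oracle does not commute with averaging. Xian, Huang and Huang (2021) used that fact to show that averaging the models alone can lead to a nonstationary point. Their Decentralized Quantized Stochastic Frank-Wolfe algorithm (DQSFW) therefore applies compressed gossip to both gradients and models. Their counterexample has a mirror image that appears not to have been studied:

*If the nodes gossip their gradients, do they need to gossip their models at all?*

A Frank-Wolfe step shrinks the old model by a factor $1-\eta_t$, so nodes that receive the same oracle answers will agree without further communication. However, gossip makes gradient estimates only approximately equal, and the oracle is discontinuous. Moreover, optimization is drawn to the discontinuities: at any stationary point that is not an extreme point of $\Omega$, the oracle has a tie.

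We study DQSFW with its model gossip deleted:

$$v_t^{(i)}=(1-\beta_t)v_{t-1}^{(i)}+\beta_tg_t^{(i)}+\alpha\sum_jw_{ij}\big(\hat v_{t-1}^{(j)}-\hat v_{t-1}^{(i)}\big),\tag{2}$$

$$d_t^{(i)}\in\arg\min_{a\in\Omega}\langle v_t^{(i)},a\rangle,\qquad x_{t+1}^{(i)}=(1-\eta_t)x_t^{(i)}+\eta_td_t^{(i)}.\tag{3}$$

Here $g_t^{(i)}$ is a stochastic gradient and $\hat v^{(i)}$ is a compressed replica of $v^{(i)}$. We call this method Gradient-Only Frank-Wolfe (GOFW). Our **contributions** are as follows.

1. With exact gradients, GOFW fails robustly, even for two nodes and quadratic losses on an interval (Theorem 1).
2. With nondegenerate noise, GOFW has rate $O(T^{-1/4})$ at every node (Theorem 2). The noise may be discrete and state-dependent, and oracle ties may be broken arbitrarily. No regularizer or shared random seed is used.
3. On polytopes, we give a necessary and sufficient condition on the noise covariance (Theorem 3).
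4. With logarithmically many gossip rounds per step, a gradient-only method needs $O(\epsilon^{-2})$ oracle calls and $\tilde O(\epsilon^{-2})$ compressed rounds, and has linear speedup in samples (Theorem 4).

## Notations

The norm $\|\cdot\|$ is Euclidean, and a bar denotes an average over nodes. The Frank-Wolfe gap is $\mathcal G(x)=\max_{a\in\Omega}\langle\nabla f(x),x-a\rangle$. We write

$$m_t=\frac1M\sum_i\nabla f_i(x_t^{(i)}),\qquad \Delta_t=\max_{i,j}\|x_t^{(i)}-x_t^{(j)}\|.$$

The possible oracle answers near a vector $y$ form the compact set

$$A_r(y)=\bigcup_{\|e\|\le r}\arg\min_{a\in\Omega}\langle y+e,a\rangle .$$

For $\Sigma\succeq0$, $\operatorname{diam}_\Sigma$ is the diameter in the seminorm $\|c\|_\Sigma=(c^\top\Sigma c)^{1/2}$.

Except in Theorem 4, we use the step-size exponents of DQSFW:

$$\beta_t=\beta_0t^{-1/2},\qquad\eta_t=\eta_0t^{-3/4},\qquad 0<\beta_0\le\tfrac12,\quad0<\eta_0\le1 .$$

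Unless stated otherwise, $C$ denotes a constant depending only on $\beta_0$ and $\eta_0$.

## Related Works

### Decentralized and Quantized Frank-Wolfe

DeFW (Wai et al. 2017), its stochastic successors (Hou et al. 2022; Jiang et al. 2022) and DQSFW all mix the models. So do recent compressed methods for composite and unconstrained problems (Yan et al. 2023; Islamov, Gao and Stich 2024). Centralized compressed Frank-Wolfe methods (Zhang et al. 2019; Nazykov et al. 2024) avoid our question, because a server gives every worker the same information. FedFW (Dadras et al. 2024) averages oracle answers and penalizes model disagreement.

### Methods That Exchange Only Gradients

The closest algorithms are distributed dual averaging (Duchi, Agarwal and Wainwright 2012) and its projection-free online version (Zhang et al. 2017). Both gossip accumulated gradients only. They were designed for convex losses, and rely on a strongly convex regularizer that makes the target model a Lipschitz function of the gossiped vector. We know of no earlier guarantee for the unregularized oracle under inexact gradient-only gossip.

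### Stabilization by Noise

Random perturbations are a classical way to stabilize a linear oracle (Kalai and Vempala 2005). The closest idea to ours is due to Devroye, Lugosi and Neu (2013), who showed that a leader perturbed by independent random walks rarely changes. Our noise is not chosen by the algorithm, and it feeds back into later gradients and consensus errors. We handle this with a discrete form of the Itô–Tanaka local-time argument. Synchronization by common noise is also known in random dynamical systems (Flandoli, Gess and Scheutzow 2017). In our setting, gossip creates the common noise from private samples.

## Counterexample

Take two nodes with $w_{ij}=1/2$, no compression, exact gradients, $v_0^{(i)}=0$ and $0<\alpha\le1/40$. Let

$$\Omega=[-1,1],\qquad f_1'(x)=3x-4,\qquad f_2'(x)=x+2 .$$

Start both nodes at the minimizer $1/2$. By induction,

$$3x_t^{(1)}+x_t^{(2)}=2,\qquad \bar v_t=0,\qquad v_t^{(1)}<0<v_t^{(2)} .$$

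The estimates approach each other, but the oracle answers are always $+1$ and $-1$. The models converge to $1$ and $-1$, and their average converges to $0$. The gaps at these three points are $2$, $6$ and $1$.

The exact tie $\bar v_t=0$ may look accidental. In fact, the dynamics create a near-tie on their own.

**Theorem 1.** *In the same setting, let $f_i'(x)=\lambda_ix+b_i$, where $\lambda_1\ne\lambda_2$ are positive. Suppose that $f_1'<0<f_2'$ on $[-1,1]$ and that the minimizer $x^*$ of $f$ lies in $(-1,1)$. There is $c>0$ such that, from any initial models,*

$$\min\{\mathcal G(x_t^{(1)}),\ \mathcal G(x_t^{(2)}),\ \mathcal G(\bar x_t)\}\ge c$$

*for all but $O(T^{3/4})$ of the iterations $t\le T$.*

The hypotheses define an open set of instances containing the example above.

## Gradient-Only Frank-Wolfe Algorithm

> **Algorithm 1: GOFW on node $i$**
>
> **Input:** any $x_1^{(i)}\in\Omega$, and $v_0^{(i)}=\hat v_0^{(i)}=0$.
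>
> For $t=1,\dots,T$:
> 1. Sample a gradient $g_t^{(i)}$ of $f_i$ at $x_t^{(i)}$.
> 2. Update $v_t^{(i)}$ by (2).
> 3. Send $q_t^{(i)}=\mathcal C(v_t^{(i)}-\hat v_{t-1}^{(i)})$. Set $\hat v_t^{(j)}=\hat v_{t-1}^{(j)}+q_t^{(j)}$ for $j=i$ and all neighbors $j$.
> 4. Update $x_{t+1}^{(i)}$ by (3).
>
> **Output:** $x_t^{(i)}$ for a uniformly random $t\le T$.

GOFW sends one compressed vector per iteration, where DQSFW sends two. Every local model is feasible, whereas DQSFW guarantees feasibility only for the network average. Each model also combines only its initial point and its own oracle answers. On a trace-norm ball with rank-one answers, its rank grows by at most one per iteration.

The intuition for convergence is a separation of scales. The estimates $v_t^{(i)}$ differ by $O(\beta_t)$, while their average fluctuates on the larger scale $\sqrt{\beta_t}$. They should therefore straddle a discontinuity in only a $\sqrt{\beta_t}$ fraction of the iterations. The analysis must show that this remains true although the optimization steers toward discontinuities.

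## Convergence Analysis

All proofs are in the Supplementary Material. Let $\mathcal F_{t-1}$ contain everything that happens before the samples of iteration $t$ are drawn.

**Assumption 1 (Domain and losses).** $\Omega$ has diameter $D>0$, and each $\nabla f_i$ is $L$-Lipschitz on $\Omega$.

**Assumption 2 (Network and compressor).** $W=(w_{ij})$ is symmetric and doubly stochastic. Its eigenvalues on $\mathbf 1^\perp$ have modulus at most $1-p$, where $0<p\le1$. The compressor satisfies $\|\mathcal C(y)-y\|^2\le(1-\delta)\|y\|^2$ with $0<\delta\le1$. The gossip step satisfies $0<\alpha\le p\delta/40$.

**Assumption 3 (Stochastic gradients).** At every point of $\Omega$, the stochastic gradients are conditionally unbiased and have norm at most $G$.

These are the conditions of DQSFW, up to the constants in the step sizes. Theorem 1 shows that something more is needed.

**Assumption 4 (Visible noise).** There are $\Sigma\succeq0$ and $s>0$ such that $\operatorname{Cov}(\bar g_t\mid\mathcal F_{t-1})\succeq\Sigma$ for all $t$, and

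$$\operatorname{diam}_\Sigma A_r(y)\ge s\operatorname{diam}A_r(y)\qquad\text{for all }y\text{ and }r\ge 0.\tag{4}$$

Condition (4) holds for **every** $\Omega$ when $\Sigma\succeq s^2I$. The assumption concerns only the average gradient, so a single noisy node can supply it.

The first two lemmas are standard in form (Koloskova, Stich and Jaggi 2019; Mokhtari, Hassani and Karbasi 2020; Xian, Huang and Huang 2021). They use Assumptions 1–3 and do not require the models to agree.

**Lemma 1.** *Let $R=8\sqrt M\,G/(\alpha p)$. Then $\|v_t^{(i)}-\bar v_t\|\le R\beta_t$ for all $i$ and $t$.*

**Lemma 2.** $\ \mathbb E\|\bar v_t-m_t\|^2\le C(G+LD)^2t^{-1/2}$.

The third lemma is the main tool. It says that a noisy process can stay near the discontinuities of the oracle only if it has a large drift.

**Lemma 3.** *Assume (4). Let $0<B\le r$, $\theta>0$ and $k=\lceil162r^2/(\theta s)^2\rceil$. Let $Y_t=Y_{t-1}+U_t+N_t$ for $1\le t\le n+k$, with all terms adapted. Suppose that $\mathbb E\|U_t\|\le u$, and that the $N_t$ are martingale differences with $\|N_t\|\le B$ and conditional covariance at least $\theta^2\Sigma$. Then*

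$$\frac1n\sum_{t=0}^{n-1}\mathbb E\operatorname{diam}A_r(Y_t)\le\frac{kD}{r}\Big(2u+\frac B{\sqrt n}\Big).$$

Because $A_r$ includes every perturbation of norm at most $r$, consensus errors may depend on the noise in any way. This is what permits nonlinear compressors.

**Theorem 2.** *Under Assumptions 1–4, put $\Lambda=R(G+LD)/s^2$. From any initial models, and for every $t$,*

$$\mathbb E\Delta_t\le CD\Lambda\,t^{-1/4}.$$

*Moreover, every node $i$ satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(x_t^{(i)})\le CD\left(\frac{G+LD\Lambda}{T^{1/4}}+\frac R{T^{1/2}}\right).$$

The synchronization exponent is exact, and its constant must grow as the noise vanishes.

**Proposition 1.** *In the two-node setting above, let $f_1(x)=-x$ and $f_2(x)=x$, and start both models at $0$. Add independent noise, uniform on $[-\nu,\nu]$, to each gradient. Then $\mathbb E\Delta_t\ge c\min\{1,t^{-1/4}/\nu\}$ for $t\ge2$, where $c>0$ depends only on $\alpha,\beta_0,\eta_0$.*

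On polytopes, much less than full-rank noise is needed.

**Theorem 3.** *Let $\Omega$ be a polytope and let $\Sigma\succeq0$.*

*(a) Suppose that $\Sigma(a-a')\neq0$ for every edge $[a,a']$. Then (4) holds. Hence Theorem 2 applies whenever Assumptions 1–3 hold and $\operatorname{Cov}(\bar g_t\mid\mathcal F_{t-1})\succeq\Sigma$. In expectation, all nodes then select the same vertex in all but $O(T^{3/4})$ of the first $T$ iterations.*

*(b) Suppose that $\Sigma(a-a')=0$ for some edge. Then there is a two-node instance with convex quadratic losses, satisfying Assumptions 1–3 and $\operatorname{Cov}(\bar g_t\mid\mathcal F_{t-1})=\Sigma$, on which the conclusion of Theorem 1 holds almost surely for models started on that edge.*

**Remark 1.** Fix a vector $u$ orthogonal to no edge. On the $\ell_1$ ball with $d\ge2$, any $u$ whose coordinates have distinct absolute values will do. By part (a), it suffices for one node to add $\pm u$ to its gradient, with a fresh private sign at each iteration.

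**Remark 2.** Theorem 2 preserves the exponent of DQSFW, but its constant depends on the noise. If $\Sigma=s^2I$, then $G^2/s^2\ge d$. The bound also gives no linear speedup in $M$.

Both costs can be avoided by repeating the gossip step, a standard device (see Lu and De Sa 2021).

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and all nodes start at $x_1$. For $0<\epsilon\le LD^2$, set $\eta=\epsilon/(LD^2)$ and $\nu=\epsilon/(D\sqrt d)$. At each iteration:*

1. *The nodes form any estimates satisfying $\|g_t^{(i)}\|\le G'$ and $\mathbb E\|\bar g_t-m_t\|\le\epsilon/D$.*
2. *Node 1 adds a fresh uniform vector from $[-M\nu,M\nu]^d$ to its estimate.*
3. *Starting from these vectors and zero replicas, the nodes run $K$ rounds of lines 2–3 of Algorithm 1 with $\beta=0$.*
4. *Each node applies (3) with step $\eta$.*

*There is $K=O\big((\alpha p)^{-1}\log(2Md(G'D+LD^2)/\epsilon)\big)$ such that every node satisfies $\frac1T\sum_{t\le T}\mathbb E\mathcal G(x_t^{(i)})\le7\epsilon$ whenever $T\ge LD^2(f(x_1)-\min_\Omega f)/\epsilon^2$.*

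**Remark 3.** Suppose the samples satisfy Assumption 3 and are independent, with variance at most $\sigma^2$. Then minibatches of size $1+\lfloor\sigma^2D^2/(M\epsilon^2)\rfloor$ meet the first requirement. Each node uses $O(\epsilon^{-2}+\sigma^2M^{-1}\epsilon^{-4})$ samples and $\tilde O(\epsilon^{-2})$ compressed rounds, compared with $O(\epsilon^{-4})$ rounds for DQSFW. Assumption 4 is not needed.

## Conclusion

The two consensus steps of decentralized Frank-Wolfe play different roles. Gradient consensus corrects the bias caused by the nonlinear oracle. Model consensus can be deleted when the gradients are noisy, although the same deletion is fatal when they are exact. For polytopes, the edges determine precisely which noise is sufficient. An exact criterion for degenerate noise on general convex sets remains open, as does linear speedup with one gossip round per step.

## Supplementary Material

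We use the following form of Chung's (1954) lemma. If $0<a\le1$, $b\ge0$ and $u_t\ge0$, then

$$u_{t+1}\le(1-at^{-1/2})u_t+b/t\ \ \text{for all }t\ge1\quad\Longrightarrow\quad u_t\le C_a(u_1+b)t^{-1/2}.\tag{5}$$

It follows by induction starting at $t=\lceil a^{-2}\rceil$.

Translate $\Omega$ so that it contains $0$. Then $\psi(y)=\max_{a\in\Omega}\langle-y,a\rangle$ is convex and $D$-Lipschitz. If $a$ minimizes $\langle y+e,\cdot\rangle$ and $a^*$ minimizes $\langle y,\cdot\rangle$, then $\langle y,a-a^*\rangle\le\langle e,a^*-a\rangle$. Hence, for all $a\in A_r(y)$ and all $S\in\mathbb R^d$,

$$\psi(y+S)\ge\psi(y)-\langle S,a\rangle-r\operatorname{diam}A_r(y).\tag{6}$$

### A. Proofs of the Lemmas

**Proof of Lemma 1.** Gossip preserves the mean, so

$$\bar v_t=(1-\beta_t)\bar v_{t-1}+\beta_t\bar g_t,\qquad\|\bar v_t\|\le G.\tag{7}$$

Stack the node vectors as rows, and put $P_t=\|V_t-\bar V_t\|_F$ and $Q_t=\|V_t-\hat V_t\|_F$. The eigenvalues of $I-W$ on $\mathbf1^\perp$ lie in $[p,2]$, and $\beta_t+2\alpha\le1$. Substituting $\hat V=V+(\hat V-V)$ in (2) gives

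$$P_t\le(1-\beta_t-\alpha p)P_{t-1}+2\alpha Q_{t-1}+\beta_t\sqrt MG .$$

The compressor satisfies $Q_t\le(1-\delta/2)Q_{t-1}+\|V_t-V_{t-1}\|_F$. Using (2) again,

$$Q_t\le(1-\delta/2+2\alpha)Q_{t-1}+(2\alpha+\beta_t)P_{t-1}+2\beta_t\sqrt MG .$$

Let $E_t=P_t+pQ_t/4$. Since $2\alpha+8\alpha/p\le\delta/4$ and $\alpha p/2\le\delta/4$,

$$E_t\le(1-\alpha p/2)E_{t-1}+2\beta_t\sqrt MG.\tag{8}$$

We have $E_0=0$. As $j$ grows, $(1-\alpha p/2)^j$ decreases and $\beta_{t-j}$ increases. Chebyshev's sum inequality therefore gives

$$\sum_{j<t}(1-\alpha p/2)^j\beta_{t-j}\le\frac2{\alpha p}\cdot\frac1t\sum_{j=1}^t\beta_j\le\frac{4\beta_t}{\alpha p}.$$

Thus $P_t\le E_t\le R\beta_t$. ∎

**Proof of Lemma 2.** Each model moves by at most $\eta_tD$, so $\|m_{t+1}-m_t\|\le LD\eta_t$. For $z_t=\bar v_t-m_t$, equation (7) gives

$$z_{t+1}=(1-\beta_{t+1})(z_t+m_t-m_{t+1})+\beta_{t+1}(\bar g_{t+1}-m_{t+1}).$$

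The last term is conditionally centered. By convexity of the squared norm,

$$\mathbb E\|z_{t+1}\|^2\le(1-\beta_{t+1})\mathbb E\|z_t\|^2+\frac{L^2D^2\eta_t^2}{\beta_{t+1}}+\beta_{t+1}^2G^2 .$$

Apply (5), using $\|z_1\|\le2G$. ∎

**Proof of Lemma 3.** Fix $t<n$ and condition on the history up to time $t$, writing $\mathbb E_t$ for this conditional expectation. Put $\omega=\operatorname{diam}A_r(Y_t)$ and $S=N_{t+1}+\dots+N_{t+k}$. We claim that

$$\mathbb E_t\,\psi(Y_t+S)-\psi(Y_t)\ge r\omega.\tag{9}$$

For $\omega=0$ this is Jensen's inequality. Otherwise, use (4) to choose $a,a'\in A_r(Y_t)$ with $\|a-a'\|_\Sigma\ge s\omega$. Apply (6) to both points and take the larger bound. Since $\mathbb E_tS=0$,

$$\mathbb E_t\,\psi(Y_t+S)-\psi(Y_t)\ge\tfrac12\mathbb E_t|\langle S,a-a'\rangle|-r\omega.\tag{10}$$

The martingale $X_j=\sum_{l=1}^j\langle N_{t+l},a-a'\rangle$ has increments bounded by $r\omega$, and their conditional variances are at least $(\theta s\omega)^2$. Let $\tau$ be the first time that $|X_j|\ge8r\omega$. Optional stopping gives

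$$k(\theta s\omega)^2\,\mathbb P_t(\tau>k)\le\mathbb E_tX_{\tau\wedge k}^2\le81r^2\omega^2 .$$

Hence $\mathbb P_t(\tau\le k)\ge1/2$. Because $|X_j|$ is a submartingale,

$$\mathbb E_t|X_k|\ge\mathbb E_t|X_{\tau\wedge k}|\ge4r\omega .$$

Together with (10), this proves (9).

The vectors $Y_{t+k}$ and $Y_t+S$ differ by $k$ drift terms. The Lipschitz bound on $\psi$ now yields

$$r\,\mathbb E\operatorname{diam}A_r(Y_t)\le\mathbb E[\psi(Y_{t+k})-\psi(Y_t)]+kDu .$$

Sum over $0\le t<n$. The differences telescope to

$$\sum_{j=0}^{k-1}\mathbb E[\psi(Y_{n+j})-\psi(Y_j)]\le kD\,(nu+B\sqrt n),$$

where we used orthogonality of martingale differences. Divide by $nr$. ∎

### B. Proofs of the Convergence Theorems

**Proof of Theorem 2.** Let $\omega_t=\operatorname{diam}A_{R\beta_t}(\bar v_t)$. By Lemma 1, this set contains every node's oracle answer. Therefore

$$\Delta_{t+1}\le(1-\eta_t)\Delta_t+\eta_t\omega_t.\tag{11}$$

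Taking $y=0$ in (4), and using $\operatorname{tr}\Sigma\le G^2$, gives $s\le G$. In particular $\Lambda\ge R/s\ge1$.

*Step 1: oracle answers are close on average.* Let $I_l=\{l^2,\dots,(l+1)^2-1\}$. We show that

$$\frac1{2l+1}\sum_{t\in I_l}\mathbb E\omega_t\le CD\Lambda\,l^{-1/2}.\tag{12}$$

Set $k=\lceil1458R^2/s^2\rceil$. If $l^2<k$, then $l^{1/2}\le C\Lambda$, and (12) follows from $\omega_t\le D$.

Otherwise, write $\beta=\beta_{l^2}$ and decompose (7) as

$$\bar v_t-\bar v_{t-1}=\underbrace{\beta_t(m_t-\bar v_{t-1})}_{U_t}+\underbrace{\beta_t(\bar g_t-m_t)}_{N_t}.$$

For $l^2\le t\le(l+1)^2+k$ we have $\beta/3\le\beta_t\le\beta$. Lemma 3 therefore applies from time $l^2$, with this $k$ and

$$n=2l+1,\qquad r=R\beta,\qquad B=2G\beta,\qquad\theta=\beta/3 .$$

By Lemma 2 and $\|m_t-m_{t-1}\|\le LD\eta_{t-1}$, we may take $u=C\beta(G+LD)l^{-1/2}$. Since $R\beta_t\le r$ on $I_l$, the left side of (12) is at most $CkD(G+LD)l^{-1/2}/R$. This proves (12).

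*Step 2: the models synchronize.* We have $\sum_{t\in I_l}\eta_t\ge\eta_0l^{-1/2}$, and $\eta_t\le l^{-3/2}$ on $I_l$. Iterating (11) across the block and using (12),

$$\mathbb E\Delta_{(l+1)^2}\le\big(1-\tfrac12\eta_0l^{-1/2}\big)\mathbb E\Delta_{l^2}+CD\Lambda/l .$$

By (5), $\mathbb E\Delta_{l^2}\le CD\Lambda l^{-1/2}$. For $t\in I_l$, (11) also gives $\Delta_t\le\Delta_{l^2}+3Dl^{-1/2}$. This proves the first claim.

*Step 3: descent at each node.* Fix $i$ and omit its superscript. Smoothness and the optimality of $d_t$ give

$$\mathcal G(x_t)\le\frac{f(x_t)-f(x_{t+1})}{\eta_t}+D\|v_t-\nabla f(x_t)\|+\frac{LD^2\eta_t}2.\tag{13}$$

The gradient error satisfies

$$\|v_t-\nabla f(x_t)\|\le\|v_t-\bar v_t\|+\|\bar v_t-m_t\|+L\Delta_t.\tag{14}$$

The range of $f$ on $\Omega$ has length at most $GD$. Summation by parts bounds the sum over $t\le T$ of the first term in (13) by $GD/\eta_T$. Bound the three terms in (14) by Lemma 1, Lemma 2 and Step 2, and average over $t$. ∎

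**Proof of Theorem 4.** Put $r=\nu(\eta/d)^2$. With $\beta=0$, the derivation of (8) holds for any initial vectors. Here $E_0\le2(\sqrt MG'+M\nu\sqrt d)$. The stated number of rounds therefore ensures $\|v_t^{(i)}-\bar v_t\|\le r$. Also, $\bar v_t$ equals $\bar g_t$ plus an independent uniform vector from $[-\nu,\nu]^d$.

Let $\mathbf e_j$ be a coordinate vector and let $h>0$. By (6), any $a,a'\in A_r(y)$ satisfy

$$h(a_j-a'_j)\le\psi(y+h\mathbf e_j)+\psi(y-h\mathbf e_j)-2\psi(y)+2rD .$$

Along a coordinate line, the derivative of $\psi$ increases by at most $D$ in total. The nonnegative second difference above thus has integral at most $h^2D$ on that line. Consequently, the expected width of $A_r(\bar v_t)$ in coordinate $j$ is at most $hD/(2\nu)+2rD/h$. Taking $h=2\sqrt{r\nu}$ and summing over $j$,

$$\mathbb E\operatorname{diam}A_r(\bar v_t)\le2dD\sqrt{r/\nu}=2D\eta .$$

The recursion (11), with this diameter and $\Delta_1=0$, gives $\mathbb E\Delta_t\le2D\eta$. The expectation of (14) is then at most

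$$r+\nu\sqrt d+\epsilon/D+2LD\eta\le5\epsilon/D .$$

Averaging (13) gives the bound $\epsilon+5\epsilon+\epsilon/2\le7\epsilon$. ∎

### C. Proofs of the Counterexample and the Sharpness Results

In this section, constants may depend on the instance and the initial models unless stated otherwise.

**Proof of Theorem 1.** Put

$$\zeta_t=\frac{g_t^{(1)}-g_t^{(2)}}2,\qquad e_t=\frac{v_t^{(1)}-v_t^{(2)}}2,\qquad\kappa_t=\frac{\beta_t}{\alpha+\beta_t}.$$

By hypothesis, $\zeta_t$ is negative and bounded away from $0$.

*Step 1: preliminary estimates.* Equation (2) gives

$$e_t-\kappa_t\zeta_t=(1-\alpha-\beta_t)(e_{t-1}-\kappa_t\zeta_t).$$

The increments of $\kappa_t\zeta_t$ are $O(t^{-5/4})$, so

$$e_t=\kappa_t\zeta_t+O(t^{-5/4}),\qquad e_t-e_{t-1}=O(t^{-5/4}).\tag{15}$$

The gradients are exact, so the bound in Lemma 2 holds pathwise. With Lemma 1, it gives $|v_t^{(i)}-m_t|\le C_1t^{-1/4}$. If $m_t>C_1t^{-1/4}$, both oracle answers are $-1$, and

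$$m_{t+1}=(1-\eta_t)m_t+\eta_tf'(-1)\le m_t-|f'(-1)|\eta_t .$$

In all cases, therefore, $m_{t+1}\le\max\{m_t-|f'(-1)|\eta_t,\ C_2(t+1)^{-1/4}\}$. Since $\sum\eta_t=\infty$, the bound $m_t\le C_2t^{-1/4}$ holds at arbitrarily large times. It eventually persists, because $t^{-5/4}=o(\eta_t)$. The lower bound is symmetric. Hence $m_t$ and $v_t^{(i)}$ are $O(t^{-1/4})$.

*Step 2: an energy inequality.* This step is related to the Lyapunov analysis of Lion by Chen et al. (2024). Define

$$\Gamma_t^{(i)}=v_t^{(i)}(x_t^{(i)}-d_t^{(i)})\ge|v_t^{(i)}|\,(1-|x_t^{(i)}|),\qquad\Gamma_t=\lambda_1\Gamma_t^{(1)}+\lambda_2\Gamma_t^{(2)} .$$

At either node, the optimality of $d_{t-1}$ gives

$$v_{t-1}(x_t-d_t)\le v_{t-1}(x_t-d_{t-1})=(1-\eta_{t-1})\Gamma_{t-1}^{(i)} .$$

It follows that

$$(v_t^{(i)}-v_{t-1}^{(i)})(x_t^{(i)}-d_t^{(i)})\ge\Gamma_t^{(i)}-\Gamma_{t-1}^{(i)}.\tag{16}$$

Let $h_t=1/\beta_t-1$. Equation (7) reads $\bar v_t=m_t-h_t(\bar v_t-\bar v_{t-1})$. By (15),

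$$v_t^{(i)}=m_t\pm\kappa_t\zeta_t-h_t(v_t^{(i)}-v_{t-1}^{(i)})+O(t^{-3/4}),$$

with the plus sign for $i=1$. Multiply by $\lambda_i\eta_t(x_t^{(i)}-d_t^{(i)})=g_t^{(i)}-g_{t+1}^{(i)}$, sum over $i$, and use (16). Since the increments of $m_t$ and $\zeta_t$ are $O(\eta_t)$,

$$\eta_t\Gamma_t\le(m_t^2-m_{t+1}^2)+\kappa_t(\zeta_t^2-\zeta_{t+1}^2)+\eta_th_t(\Gamma_{t-1}-\Gamma_t)+O(t^{-3/2}).$$

Sum over $T\le t<2T$. On this range, $\kappa_t$ has size and total variation $O(T^{-1/2})$, and $\eta_th_t$ has size and total variation $O(T^{-1/4})$. Both $m_t$ and $\Gamma_t$ are $O(T^{-1/4})$. Summation by parts bounds the right side by $O(T^{-1/2})$, so

$$\sum_{T\le t<2T}\Gamma_t=O(T^{1/4}).$$

*Step 3: the models separate.* By (15), $\max_i|v_t^{(i)}|\ge|e_t|\ge c_1t^{-1/2}$ for large $t$. Consequently,

$$\sum_{T\le t<2T}\big(1-\max_i|x_t^{(i)}|\big)=O(T^{3/4}).$$

Sum over dyadic ranges. For all but $O(T^{3/4})$ of the times $t\le T$, one of the errors $y_i=x_t^{(i)}-x^*$ has modulus at least $(1-|x^*|)/2$. On the other hand, $\lambda_1y_1+\lambda_2y_2=2m_t\to0$. Since $\lambda_1,\lambda_2$ are positive and distinct, all of $y_1$, $y_2$ and $y_1+y_2$ are bounded away from zero at these times, once $t$ is large. Finally, $\mathcal G$ is continuous and vanishes only at $x^*$. ∎

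**Proof of Proposition 1.** Constants here depend only on $\alpha,\beta_0,\eta_0$. The recursion (2) is linear, and its inputs do not depend on the models. Write $v_t^{(2)}=\mu_t+Z_t$, where

$$\mu_t=(1-\alpha-\beta_t)\mu_{t-1}+\beta_t\ge\beta_t .$$

The variable $Z_t$ is a linear combination of independent centered uniform variables, so its density is symmetric and log-concave. Applying (5) to the variance in (7), and Lemma 1 to the noise inputs alone, gives $\mathbb EZ_t^2\le C\nu^2\beta_t$.

The function $z\mapsto\mathbb P(|Z_t|<z)$ is concave on $[0,\infty)$. By Chebyshev's inequality, it is at least $3/4$ at twice the standard deviation. Hence

$$-\mathbb Ed_t^{(2)}=\mathbb P(|Z_t|<\mu_t)\ge c\min\{1,t^{-1/4}/\nu\}.$$

By symmetry, $\mathbb Ed_t^{(1)}=-\mathbb Ed_t^{(2)}$. For $t\ge2$, each model is a nonnegative combination of its earlier oracle answers, with total weight at least $\eta_0$. The displayed lower bound is nonincreasing in $t$, so the claim follows. ∎

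**Proof of Theorem 3.** (a) Suppose that every vector in the closed ball of radius $r$ about $y$ has a unique minimizer over $\Omega$. On a polytope this minimizer is locally constant. The ball is connected, so $A_r(y)$ is a single vertex. Otherwise, $A_r(y)$ contains a face of positive dimension, and hence an edge. Thus (4) holds with

$$s=\frac1D\min_{\text{edges }[a,a']}\|a-a'\|_\Sigma>0 .$$

The same argument shows that $\omega_t$ is either zero or at least the shortest edge length. By (12), $\sum_{t\le T}\mathbb E\omega_t=O(T^{3/4})$, which proves the last claim.

(b) Let $o=(a+a')/2$, $b=(a-a')/2$ and $\ell(x)=\langle x-o,b\rangle/\|b\|^2$. Choose $w$ so that the minimizers of $\langle w,\cdot\rangle$ over $\Omega$ form exactly this edge. In particular, $w\perp b$. Set

$$f_i(x)=H\langle w,x\rangle+\varphi_i(\ell(x)),\qquad\varphi_1'(z)=3z-4,\quad\varphi_2'(z)=z+2 .$$

Use the network of Theorem 1, and give the two nodes independent bounded centered noises with covariance $2\Sigma$. These noises are almost surely orthogonal to $b$.

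By linearity of (2), $v_t^{(i)}$ equals $\vartheta_tHw$, with $\vartheta_t\in[\beta_0,1]$, plus a remainder. Lemma 1 and (7) bound this remainder independently of $H$. For large $H$, all oracle answers therefore lie on the edge, and the models remain there.

The pairs $\big(\ell(x_t^{(i)}),\langle v_t^{(i)},b\rangle\big)$ then follow exactly the noiseless recursion of Theorem 1. The gap over $\Omega$ is at least the gap over the edge, which completes the proof. ∎
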